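# The Readout Cost of Quantum Natural Gradient for Variational Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid quantum-classical Variational Bayes (VB) prepares the natural gradient as a quantum state and measures it at every iteration. We determine how many such states the whole optimization consumes. For $N$ parameters and a Fisher matrix of condition number $\kappa$, known up to a constant factor, halving the error takes $\Theta(N\kappa)$ state preparations, or $\tilde\Theta(N\sqrt\kappa)$ queries with amplitude estimation. The lower bounds hold for every quantum algorithm, on problems where one exact natural gradient step halves the error. States encoding the Euclidean gradient are far more informative: with them, the factor $\kappa$ falls to $\exp\big((1+o(1))\sqrt{\log\kappa\log\log\kappa}\big)$. This is optimal for hybrid algorithms, including the constant in the exponent. It is also the cost of natural gradient states when the Fisher matrix is known exactly.

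## I. Introduction

This paper asks whether the natural gradient keeps its advantage when it has to be read out of a quantum state. The natural gradient [1] multiplies the Euclidean gradient by the inverse Fisher matrix, which makes VB insensitive to a badly scaled parametrization. Lopatnikova and Tran [2] proposed computing it with a quantum linear systems algorithm [3], measuring the output state, and updating the parameters classically. They analyze the cost of one iteration and regard the readout precision as secondary.

Readout errors, however, are small in the Euclidean norm, while progress is measured in the Fisher norm. The two relative errors can differ by a factor $\sqrt\kappa$. This alone proves nothing about the total cost. An optimizer could correct its errors in later iterations, move to points where the state is more informative, or measure states from many iterations jointly.

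We formulate a query model that allows all of these strategies (Section II). We show that none of them reduces the cost below order $N\kappa$, even if the entire optimization runs on a quantum computer (Section III A). They do help when the state encodes the Euclidean gradient, and we find the exact subpolynomial order of the resulting cost (Section III B). In the worst case, therefore, inverting the Fisher matrix before measurement gains essentially nothing and can lose a factor $\kappa^{1-o(1)}$ (Section III C). The loss already occurs when a one-factor Gaussian is fitted to a slightly skewed posterior (Section IV).

## II. A Query Model for Quantum Variational Bayes

This section defines the VB problems we consider and the optimizer's access to them.

### A. Gaussian Variational Bayes with Natural Gradient

Let the posterior be proportional to $\exp(-V(\theta))$ on $\mathbb R^N$. The variational family is $q_\lambda=\mathcal N(\lambda,F^{-1})$, whose Fisher matrix is $F$. Up to a constant, the negative evidence lower bound is $f(\lambda)=\mathbb E_{q_\lambda}V$. Its minimizer is $\lambda^*$, and its natural gradient is
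$$g(\lambda)=F^{-1}\nabla f(\lambda).$$
We write $\|x\|_F=(x^\top Fx)^{1/2}$. Norms without a subscript are Euclidean or operator norms.

Fix any $\eta\in(0,1/2]$ and any $A\ge(1+9/\eta)^2$. We assume:

- **(A1)** $(1-\eta)F\preceq\nabla^2V\preceq(1+\eta)F$ everywhere.
- **(A2)** The optimizer is given a matrix $F_0$ of condition number at most $\kappa$, with $A^{-1}F_0\preceq F\preceq AF_0$.
- **(A3)** The optimizer is given a number $R\ge\|\lambda^*\|_F$.

The task is to output $\hat\lambda$ with $\|\hat\lambda-\lambda^*\|_F\le\epsilon R$, with probability at least $2/3$. Constants $c,C>0$ and implied constants depend only on $\eta$ and $A$. A tilde hides factors polylogarithmic in $N$ and $\kappa$.

This setting is very favorable to the natural gradient. By (A1), the exact step $\lambda\mapsto\lambda-g(\lambda)$ multiplies $\|\lambda-\lambda^*\|_F$ by at most $\eta$, whatever the value of $\kappa$.

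### B. Gradient States and Readout

For $x\in\mathbb R^N\setminus\{0\}$, let $|x\rangle=x/\|x\|$ and
$$\psi[x]=\frac{|\bot\rangle+|x\rangle}{\sqrt2},$$
where $|\bot\rangle$ is an additional basis vector. We fix $\psi[0]$ arbitrarily. Up to an isometry, $\psi[g]$ is the two-branch state used in [2] to recover signs. We take $g$ to be exact, so that readout is the only source of error.

An algorithm learns about the instance only by queries at points $\lambda$ of its choice. The queried state $\psi$ is either always the *natural gradient state* $\psi[g(\lambda)]$ or always the *Euclidean gradient state* $\psi[\nabla f(\lambda)]$. We consider two types of query, labeled by an exponent $\nu$.

- A **preparation** ($\nu=2$) appends a register in the state $\psi$. The full readout of [2] uses this access.
- A **reflection** ($\nu=1$) applies the controlled unitary $2\psi\psi^\top-I$, which exchanges $|\bot\rangle$ and $|x\rangle$. It supports both state preparation and amplitude estimation, and hence the quantum Gauss-Southwell rule of [2].

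A *hybrid* algorithm chooses classical query points adaptively and may keep quantum memory between queries. A *fully quantum* algorithm may also query points in superposition. Registers have arbitrary finite size.

We use two known tomography results. To *read out $\psi[x]$ to accuracy $\delta$* is to obtain $\hat u\in\mathbb R^N$ with $\|\hat u-x/\|x\|\|\le\delta$. With failure probability $p$, this takes
$$O\!\left(\frac{N+\log(1/p)}{\delta^2}\right)\text{ preparations}\quad\text{or}\quad O\!\left(\frac N\delta\,\mathrm{polylog}\frac N{\delta p}\right)\text{ reflections}.\tag{1}$$
The first bound is that of trace-norm tomography of a pure state [4], combined with $2\psi\psi^\top|\bot\rangle=|\bot\rangle+|x\rangle$. The second is [5, Theorem 23].

## III. Readout Cost of Variational Bayes

We give an algorithm and a lower bound for each of the two states. Throughout, $B=2A$ and $\gamma=1/(32B^4)$.

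### A. Natural Gradient States with Full Readout

The direct method reads out each state precisely enough to control the error in the Fisher norm.

> **Algorithm 1: VB with Full Readout**
>
> 1. Set $\lambda=0$ and $s=R$.
> 2. While $s>\epsilon R/2$:
>    - a. Read out $\psi[g(\lambda)]$ to accuracy $c/\sqrt\kappa$, obtaining $\hat u$.
>    - b. Set $\lambda\leftarrow\lambda-\dfrac{s}{4B^2\sqrt A}\,\dfrac{\hat u}{\|\hat u\|_{F_0}}$ and $s\leftarrow\sqrt{1-\gamma}\,s$.

**Theorem 1.** *Assume (A1)–(A3), with $\epsilon\le1/2$ and $N\ge C\log(\kappa/\epsilon)$. Suppose that queries are to the natural gradient state.*

1. *Algorithm 1 solves the task with $O(N\kappa\log(1/\epsilon))$ preparations or $\tilde O(N\sqrt\kappa\log(1/\epsilon))$ reflections.*
2. *Every fully quantum algorithm needs $\Omega(N\kappa)$ preparations or $\Omega(N\sqrt\kappa)$ reflections, respectively, even for $\epsilon=1/2$.*
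3. *Suppose each preparation also returns a qubit proportional to $t|0\rangle+\|g(\lambda)\|\,|1\rangle$, for a $t>0$ chosen by the algorithm. Then $\Omega(N\min(\kappa,N))$ preparations are still needed.*

By part 2, no choice of momentum, clipping, learning rate or measurement improves the worst-case order of Algorithm 1 at fixed accuracy. By part 3, when $N\ge\kappa$ the obstruction for preparations is not the loss of the norm of $g$. The proof is in the Appendix.

### B. Euclidean Gradient States with Nested Readout

Work in an eigenbasis of $F_0$, and put $z=F_0^{1/2}\lambda$ and $\phi(z)=f(\lambda)$. Then $B^{-1}I\preceq\nabla^2\phi\preceq BI$, and the Euclidean gradient state is
$$\psi[D\nabla\phi(z)]\tag{2}$$
with $D=F_0^{1/2}$. If $F=F_0$, the natural gradient state also has the form (2), with $D=F_0^{-1/2}$. Inversion thus reverses the distortion of $\nabla\phi$ without reducing it. In either case we rescale the diagonal matrix $D$ to have entries in $[1,\sqrt\kappa]$.

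Coordinates with large weights in $D$ mask the others in the state. The mask can be removed by first minimizing over those coordinates. We do this recursively, in the spirit of the multiscale method of Kelner *et al.* [6].

Let $m=\lceil\sqrt{\log\kappa}\,\rceil$, and let $k$ be the least integer with $m^{k(k+1)/(2\nu)}>\sqrt\kappa$. Put
$$\rho_j=m^{(k+1-j)/\nu},\qquad D_0=1,\qquad D_j=\rho_1\cdots\rho_j\qquad(1\le j\le k).$$
*Band $j$* consists of the coordinates whose weight lies in $[D_{j-1},D_j)$. The bands visited most often are the narrowest, so they need the least precise readout.

> **Algorithm 2: VB with Nested Readout**
>
> Set $z=0$ and call Settle$(1,R)$, where Settle$(j,r)$ is the following procedure.
>
> 1. If $j=k+1$, return. Otherwise set $s_j=r$. Set $\underline s_j=r/\rho_j$ if $j\ge2$, and $\underline s_j=\epsilon r/3$ if $j=1$.
> 2. Repeat the following round:
>    - a. Call Settle$(j+1,s_j)$.
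>    - b. If $s_j=\underline s_j$, return.
>    - c. Read out (2) to accuracy $c/(k\rho_j)$. Let $v$ be the projection of $D^{-1}\hat u$ on band $j$.
>    - d. Move $z$ a distance $s_j/(4B^2)$ along $-v$. Set $s_j\leftarrow\max(\sqrt{1-\gamma}\,s_j,\ \underline s_j)$.

Define
$$L=\exp\sqrt{\log\kappa\,\log\log\kappa}.$$

**Theorem 2.** *Assume (A1)–(A3), with $\kappa\ge C$, $\epsilon\le c$ and $N\ge C\log(\kappa/\epsilon)$. Below, $o(1)\to0$ as $\kappa\to\infty$, uniformly in $N$ and $\epsilon$.*

1. *With Euclidean gradient states, Algorithm 2 solves the task using*
$$\tilde O\big(N\log(1/\epsilon)\big)\,L^{\sqrt{\nu/2}+o(1)}$$
*queries. The same holds with natural gradient states if $F=F_0$.*
2. *With either kind of state, and even if $F=F_0$, every hybrid algorithm needs at least*
$$\frac{N\log(1/\epsilon)}{\log N}\,L^{\sqrt{\nu/2}-o(1)}$$
*queries.*

The dependence on $\kappa$ is smaller than every power of $\kappa$ and larger than every power of $\log\kappa$. In particular, complete classical knowledge of the Fisher matrix does not remove the readout cost. The proof is in the Appendix.

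### C. Comparison of Readout Costs

Table I collects the two theorems.

**Table I.** Worst-case query complexity of hybrid algorithms at a fixed small $\epsilon$.

| State | Knowledge of $F$ | Preparations | Reflections |
|---|---|---|---|
| Natural gradient | up to a factor $A$ | $\Theta(N\kappa)$ | $\tilde\Theta(N\sqrt\kappa)$ |
| Natural gradient | exact | $\tilde\Theta(N)L^{1+o(1)}$ | $\tilde\Theta(N)L^{1/\sqrt2+o(1)}$ |
| Euclidean gradient | either | $\tilde\Theta(N)L^{1+o(1)}$ | $\tilde\Theta(N)L^{1/\sqrt2+o(1)}$ |

The table counts queries only. It charges nothing for the quantum matrix inversion inside each natural gradient state, or for diagonalizing $F_0$.

To beat these bounds, an algorithm must change what it queries. For example, the state $\psi[F_0^{-1/2}\nabla f]$ has $D=I$ in (2), so constant readout accuracy suffices for it. Another option is iterative refinement [7], which prepares the residual $g-\hat g$ of a classical estimate $\hat g$. Theorem 1 shows that the outer VB iteration cannot substitute for such refinement.

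## IV. An Example: One-Factor Gaussian VB

This section describes the instance behind Theorem 1. Let
$$d=N-1,\qquad K=\sqrt\kappa,\qquad\tau=\eta/3,\qquad\beta=3/\tau.$$
For $y=(a,w)\in\mathbb R\times\mathbb R^d$, define the skewed Gaussian potential
$$U(y)=\tfrac12\|y\|^2-\tau a\sqrt{1+\|y\|^2}.$$
Let $e$ be a unit vector in $\mathbb R^d$ that is hidden from the optimizer. Write $\lambda=(Ka,b)$, and set
$$P\lambda=(a,\ b-\beta ae),\qquad F=P^\top P,\qquad V(\theta)=U(P\theta),\qquad F_0=\mathrm{diag}(K^{-2},1,\dots,1).$$
The covariance $F^{-1}$ is diagonal plus rank one, with factor $(K,\beta e)$. This is the factor structure commonly used in Gaussian VB [8].

With $r=\sqrt{1+\|y\|^2}$, the Hessian of $ar$ has norm at most $2+|a|/r\le3$, which gives (A1). The shear $(a,b)\mapsto(a,b-\beta ae)$ and its inverse have norm at most $1+\beta$, which gives (A2).

The objective is $f(\lambda)=\Phi(P\lambda)$, where $\Phi(y)=\mathbb E\,U(y+Z)$ and $Z$ is standard normal. The function $\Phi$ is invariant under rotations of $w$. With $s=\|w\|$, we may therefore write
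$$\nabla\Phi(a,w)=\big(-h(a,s),\ \mu(a,s)\,w/s\big).$$
Since $\partial_aU\le a-\tau r$ and $r$ is convex, Jensen's inequality gives
$$h(a,s)\ge\tau\sqrt{1+a^2+s^2}-a.\tag{3}$$
At $w=b-\beta ae$, the natural gradient is
$$g=P^{-1}\nabla\Phi=\big(-Kh,\ \mu w/s-\beta he\big).\tag{4}$$

These formulas show the mechanism. Unless $b$ is already aligned with $e$, we have $s\gtrsim\beta|a|$, and (3) keeps $h$ of order at least $s$. The first coordinate of (4) then dominates the rest by a factor of order $K$. Increasing $a$ cannot cancel it, because this increases $\tau s$ faster than $a$. Hence the optimizer receives almost the same state at every point it can find, and $e$ appears in that state with amplitude $O(1/K)$.

## V. Conclusion

We have determined the readout cost of VB with natural and Euclidean gradient states. The comparison between them is the reverse of the classical one. Three questions remain open here: whether the factor $\log(1/\epsilon)$ in Theorem 1 is necessary, whether the lower bound of Theorem 2 holds for fully quantum algorithms, and what the cost is for exactly Gaussian posteriors.

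The results add to the study of readout in hybrid optimization. Tomography precision is a recognized cost in quantum interior point methods [9–11], and van Straaten and Koczor [12] bound the measurement cost of a natural gradient step for variational circuits. These works analyze particular algorithms. Harrow and Napp [13] prove black-box measurement bounds for variational circuits, in a model where the gradient is not encoded in a state. Tomography lower bounds [5, 14] concern one fixed state. Lemma 2 below gives bounds of the same order for families of states queried adaptively and in superposition, some of which reveal the unknown vector at little cost.

The results also add to the oracle complexity of convex optimization. Recent quantum lower bounds with value or gradient oracles are nearly linear in the dimension [15, 16], whereas our bounds grow further with $\kappa$. Vasin and Gasnikov [17] prove lower bounds for linear-span methods under adversarial relative gradient errors, in dimension proportional to the number of iterations. Here the errors come from measurement, the algorithm chooses their size and may precondition freely, and dimension $O(\log\kappa)$ suffices.

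## Appendix

### Proof of Theorem 1

We start with a lemma on steps of prescribed length. If $v=0$, the step may be taken in any direction (within band $j$, in Algorithm 2).

**Lemma 1.** *Let $B^{-1}I\preceq\nabla^2\Phi\preceq BI$, and suppose that*
$$\Phi(x)-\min\Phi\le(1+\gamma)s^2,\qquad\|v-\nabla\Phi(x)\|\le s/(4B).$$
*After a step from $x$ along $-v$ of length $\ell\in[s/(4B^3),\,s/(4B^2)]$, the gap $\Phi-\min\Phi$ is at most $(1-\gamma)s^2$.*

*Proof.* The derivative of $\Phi$ at $x$ in the unit direction of $v$ is at least $\|\nabla\Phi(x)\|-s/(2B)$. By smoothness, the change in $\Phi$ is at most $-\ell\big(\|\nabla\Phi(x)\|-3s/(4B)\big)$.

If the gap is at least $s^2/2$, strong convexity gives $\|\nabla\Phi(x)\|\ge s/B$. Then $\Phi$ decreases by at least $s^2/(16B^4)=2\gamma s^2$. Otherwise $\Phi$ increases by at most $s^2/4$, and the new gap is at most $3s^2/4$. ∎

**Part 1.** Use the coordinates $F^{1/2}\lambda$, in which the gradient of $f$ is $F^{1/2}g$. The initial gap is at most $R^2$. If the gap is at most $s^2$, then $\|g\|_F\le2s$. Since $F$ has condition number at most $A^2\kappa$, a readout of accuracy $c/\sqrt\kappa$ satisfies
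$$\big\|\,\|g\|\hat u-g\,\big\|_F\le cA\|g\|_F\le s/(4B).$$
By (A2), the step length lies in the range of Lemma 1. The gap therefore stays at most $s^2$, and at termination $\|\lambda-\lambda^*\|_F\le2s\le\epsilon R$. There are $O(\log(1/\epsilon))$ rounds. Applying (1) with $p=c/\log(1/\epsilon)$ proves part 1.

**A lemma for the lower bounds.** A *key* is an element $e$ of $\mathcal K=\{\pm d^{-1/2}\}^d$, which carries the uniform measure. Call a subset of $\mathcal K$ *small* if its measure is at most $\exp(-d/8)$. By Hoeffding's inequality, every cap $\{e:\langle x,e\rangle>\|x\|/2\}$ is small.

Let $e^l$ be $e$ with coordinate $l$ flipped. For a vector-valued map $\psi$ on $\mathcal K$, let $J_\psi(e)$ be the matrix with columns $\psi(e)-\psi(e^l)$, $l=1,\dots,d$. A map into real unit vectors is *$\delta$-flat* if, for all $e$,
$$\|J_\psi(e)\|_{\rm HS}\le\delta\quad\text{(for preparations)},\qquad\sqrt d\,\|J_\psi(e)\|\le\delta\quad\text{(for reflections)}.$$
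Here HS denotes the Hilbert–Schmidt norm. The second condition implies the first.

For either query type, and any map $x:\mathcal K\to\mathbb R^N$,
$$\|x(e)\|\ge1\ \text{ and }\ \sqrt d\,\|J_x(e)\|\le\delta\ \text{ for all }e\quad\Longrightarrow\quad\psi[x]\text{ is }C(\delta+\delta^2)\text{-flat}.\tag{5}$$
Indeed, for $\|x\|,\|x'\|\ge1$, the derivative of $x\mapsto x/\|x\|$ has norm at most $1$, and its Taylor remainder is $O(\|x-x'\|^2)$. The remainders form a matrix with $d$ columns of norm $O(\delta^2/d)$.

The next lemma uses the quantum adversary method [18, 19], with a smooth cutoff in Fourier degree as the adversary matrix.

**Lemma 2.** *There are absolute constants $c_0,d_0>0$ such that the following holds for $d\ge d_0$. Suppose that at each query point the state, as a function of a uniform key, agrees with a $\delta$-flat map outside a small set. The map and the set may depend on the point. Let a fully quantum algorithm make*
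$$n\le\min\big(c_0d/\delta^\nu,\ \exp(d/100)\big)$$
*queries and output a subset of $\mathcal K$ of measure at most $\exp(-d/10)$. Then this subset contains the key with probability at most $1/32$.*

*Proof.* Purify the algorithm, and hold the key in a register $L^2(\mathcal K)$ initialized to the constant function $1$. Define
$$(X\varphi)(e)=\tfrac12\sum_l\big(\varphi(e)-\varphi(e^l)\big).$$
This operator multiplies each Walsh function by its degree. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and support in $[-1/100,1/100]$, and let $\Gamma=\chi(X/d)$. Initially $\langle\Gamma\rangle=1$, and only queries can change this expectation.

Bonami's inequality [20, Chapter 9] states that $\|\varphi\|_4\le3^{s/2}\|\varphi\|_2$ for $\varphi$ of degree at most $s$. With Hölder's inequality, it shows that every set $H$ of measure at most $\exp(-d/10)$ satisfies
$$\|\mathbf 1_H\Gamma\|\le\exp(-d/40)\,3^{d/200}\le\exp(-d/60).\tag{6}$$

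A query is block diagonal in the query point, so it suffices to bound its effect on $\Gamma$ in operator norm at one point. First let the state be a $\delta$-flat map $\psi$. Define the isometry $(W\varphi)(e)=\varphi(e)\psi(e)$, and put $Y=XW-WX$. Then
$$(Y\varphi)(e)=\tfrac12\sum_l\varphi(e^l)\big(\psi(e)-\psi(e^l)\big),\qquad\|Y\|\le\tfrac12\sqrt d\,\max_e\|J_\psi(e)\|.$$

*Preparations.* Here $\|Y\|^2\le d\delta^2/4$. Because the states are real unit vectors, $W^\dagger Y$ is the symmetric matrix with entries $\frac14\|\psi(e)-\psi(e^l)\|^2$ at the positions $(e,e^l)$ and zeros elsewhere. Its row sums give $\|W^\dagger Y\|\le\delta^2/4$.

Put $W_t=\exp(itX)W\exp(-itX)$. Then
$$\frac{d}{dt}W^\dagger W_t=W_t^\dagger W_t'+(W-W_t)^\dagger W_t'$$
has norm at most $\|W^\dagger Y\|+|t|\,\|Y\|^2$. Integration gives
$$\|W^\dagger\exp(itX)W-\exp(itX)\|\le|t|\delta^2/4+t^2d\delta^2/8.$$

*Reflections.* Here $\|Y\|\le\delta/2$. The reflection is $\mathcal U=2WW^\dagger-I$, and $[X,\mathcal U]=2(YW^\dagger-WY^\dagger)$. Therefore
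$$\|\mathcal U^\dagger\exp(itX)\mathcal U-\exp(itX)\|\le2\delta|t|.$$

We can write $\Gamma=\int\hat\chi(t)\exp(itX/d)\,dt$ with $\hat\chi$ rapidly decreasing. In both cases, a flat query thus changes $\Gamma$ by at most $C\delta^\nu/d$ in norm.

The true query and the flat query are isometries that act key by key and agree outside a small set $H$. Exchanging them adds an error of at most $4\|\mathbf 1_H\Gamma\|$. By (6), the final state $\Psi$ satisfies
$$1-\langle\Gamma\rangle\le n\big(C\delta^\nu/d+4\exp(-d/60)\big)\le Cc_0+4\exp(-d/150).$$
Let $\Pi$ project on the event that the output set contains the key. Using (6) and $(I-\Gamma)^2\preceq I-\Gamma$, we obtain
$$\|\Pi\Psi\|\le\|\Pi\Gamma\Psi\|+\|(I-\Gamma)\Psi\|\le\exp(-d/60)+\sqrt{1-\langle\Gamma\rangle}.$$
This is at most $32^{-1/2}$ for suitable $c_0$ and $d_0$. ∎

**Part 2.** Take the instance of Section IV with a uniform key $e$. By symmetry and (3), the minimizer of $\Phi$ is $(R,0)$ for some $R>0$ that does not depend on $e$. We give the algorithm this value $R=\|\lambda^*\|_F$.

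For a point $\lambda=(Ka,b)$, put $\varrho^2=\|b\|^2+\beta^2a^2$ and
$$H_\lambda=\{e:\|b-\beta ae\|^2<\varrho^2/2\}.$$
On this set $2\beta a\langle b,e\rangle>\varrho^2/2\ge\beta|a|\|b\|$. So $H_\lambda$ lies in a cap and is small.

Suppose $\varrho>0$, and define
$$s(e)=\max\big(\|b-\beta ae\|,\ \varrho/\sqrt2\big)\in[\varrho/\sqrt2,\ \sqrt2\varrho].$$
For $s$ in this interval, (3) gives $h(a,s)\ge\tau\varrho/\sqrt2-\varrho/\beta\ge\tau\varrho/3$. Since $\|\nabla^2\Phi\|\le3/2$, both $h$ and $\mu$ are $3/2$-Lipschitz in $s$, and $\mu(a,0)=0$. Hence, on this interval, $\omega(s)=\mu/(sh)$ is bounded by $C/\varrho$ and is $C/\varrho^2$-Lipschitz.

By (4), for $e\notin H_\lambda$ we have
$$g=Kh(a,s(e))\,\big(-1,\ v(e)/K\big),\qquad v(e)=\omega(s(e))(b-\beta ae)-\beta e.\tag{7}$$
The right-hand side is defined for every key. We show that the corresponding state is flat.

Let $t_l=|b_l|/(\varrho\sqrt d)$, so that $\sum_lt_l^2\le1/d$. Flipping coordinate $l$ changes $s(e)^2$ by at most $4\varrho^2t_l$, and so changes $s(e)$ by at most $3\varrho t_l$. Moreover,
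$$v(e)-v(e^l)=-\beta\big(1+a\,\omega(s(e))\big)(e-e^l)+\big(\omega(s(e))-\omega(s(e^l))\big)(b-\beta ae^l).$$
The first terms form a diagonal matrix with entries $O(d^{-1/2})$. The second terms have norms $O(t_l)$. Thus $\sqrt d\,\|J_v\|\le C$, and (5) shows that the state defined by (7) is $C/K$-flat. If $\varrho=0$, then $h>0$ and the same holds with $v(e)=-\beta e$.

A successful output $\hat\lambda=(K\hat a,\hat b)$ satisfies $\hat a\ge R/2\ge\|\hat b-\beta\hat ae\|$. Since $\beta>\sqrt2$, this implies $e\in H_{\hat\lambda}$. Lemma 2 now gives $n>\min(c\,dK^\nu,\exp(d/100))$. The assumption on $N$ makes the first term the smaller one, which proves part 2.

**Part 3.** The angle of the extra qubit is a $1$-Lipschitz function of $\log\|g\|$. In (7),
$$\log\|g\|=\log(Kh)+\tfrac12\log(1+\|v\|^2/K^2),$$
$$\|v\|^2=\omega^2\|b\|^2+\beta^2(1+a\omega)^2-2\beta\omega(1+a\omega)\langle b,e\rangle.$$
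Flipping coordinate $l$ changes both $\log h$ and $\|v\|^2$ by $O(t_l)$, and changes neither if $\varrho=0$. The joint state is therefore $\delta$-flat for preparations, with $\delta^2=O(1/\kappa+1/d)$. Lemma 2 completes the proof. ∎

### Proof of Theorem 2

**Part 1.** Assume that all readouts reach their stated accuracy. Let $E_j$ be the span of bands $j,\dots,k$, and put
$$\Delta_j=\phi(z)-\min_{z+E_j}\phi,\qquad\Delta_{k+1}=0.$$
We show by induction over the execution that every round at level $j$ starts with $\Delta_j\le s_j^2$. This holds initially. It passes to the first round of each inner call because $\Delta_{j+1}\le\Delta_j$.

Consider the moment just after step a in a round at level $j$. For each $i$, only bands above $i$ have moved since the latest round at level $i$ began. Such moves preserve $\Delta_i-\Delta_{i+1}$, so
$$\Delta_i-\Delta_{i+1}\le s_i^2\qquad(1\le i\le k).$$
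For $i\ge2$ we also have $s_{i-1}/\rho_i\le s_i\le s_{i-1}$, with equality on the left if $i>j$. It follows that $\Delta_i\le ks_i^2$ and $D_is_i\le D_js_j$ for all $i$. Since $\rho_i^2\ge m$, it also follows that $\Delta_{j+1}\le2s_j^2/m$.

The gradient of $\phi$ along $E_i$ has norm at most $\sqrt{2B\Delta_i}$. Summing squares over the bands gives
$$\|D\nabla\phi\|\le\sqrt{2B}\,kD_js_j.$$
The vector $\|D\nabla\phi\|\,v$ from step c therefore differs from the gradient in band $j$ by at most $c\sqrt{2B}\,s_j$. The gradient along $E_{j+1}$ has norm at most $2\sqrt{B/m}\,s_j$, and $\Delta_j\le(1+2/m)s_j^2$.

For small $c$ and large $\kappa$, Lemma 1 applies to the restriction of $\phi$ to $z+E_j$. This completes the induction. At termination $\Delta_1\le2(\epsilon R/3)^2$, so $\|\lambda-\lambda^*\|_F^2\le4\Delta_1\le\epsilon^2R^2$.

The choice of $k$ gives $k\le m$ and
$$k\log m=\big(\sqrt{\nu/2}+o(1)\big)\log L.$$
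Level $1$ has $O(\log(1/\epsilon))$ rounds. Each call at a level $j\ge2$ has $O(\log\rho_j)=O(m\log m)$ rounds. In (1), take $p$ to be one third of the reciprocal of the total number of readouts. The total cost is at most
$$\tilde O\big(N\log(1/\epsilon)\big)\sum_{j=1}^k(Cm\log m)^{j-1}k^\nu m^{k+1-j}=\tilde O\big(N\log(1/\epsilon)\big)\,m^{(1+o(1))k}.$$
This proves part 1.

**Part 2.** We hide the minimizer in a sequence of nested balls, a device that goes back to Nemirovski and Yudin [21]. We then mask each step of the sequence by another such sequence, placed in coordinates of larger weight.

*Parameters.* Fix a small constant $\alpha\le1/4$ and a much smaller constant $\zeta<\alpha/8$. Define new weights by
$$D_1=1,\qquad D_{j+1}=\zeta^{-2k}k^{(k+1-j)/\nu}D_j\qquad(1\le j<k),$$
with $k$ now the largest integer for which $D_k\le\sqrt\kappa$. Since $\log D_k=(1+o(1))k^2\log k/(2\nu)$, we have
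$$k^2\log k=(\nu+o(1))\log\kappa,\qquad k^k=L^{\sqrt{\nu/2}+o(1)}.\tag{8}$$

Let $d=\lfloor N/k\rfloor$. The assumption on $N$ gives $d\ge\sqrt N$ and $dk^k\le\exp(d/100)$. Split $y\in\mathbb R^N$ into blocks $y_1,\dots,y_k\in\mathbb R^d$, and let $D$ multiply block $j$ by $D_j$. Leftover coordinates have weight $1$.

Let $k_0$ be the largest integer with $\epsilon\le\alpha\zeta^{2k_0}/4$. For small $\epsilon$ we have $k_0\ge3$ and $k_0\ge c\log(1/\epsilon)$.

*The tree.* Take a tree of depth $k$ whose root $o$ has $2k_0$ ordered children and whose other internal nodes have $2k$. Write $|v|$ for the depth of a node $v$, write $v1,v2,\dots$ for its children, and write $v^*$ for its last child.

Give each node other than the root an independent uniform key $e_v$. Starting from $r_o=1$, define radii and centers by
$$r_{vi}=\zeta^ir_v,\qquad c^-_{v1}=0,\qquad c_{vi}=c^-_{vi}+\alpha r_{vi}e_{vi},\qquad c^-_{v(i+1)}=c_{vi}.$$
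For $v\ne o$, we use three terms:

- A point $y$ *hits* $v$ if $\|y_{|v|}-c_v\|<\alpha r_v/2$.
- The *hole* of $v$ is the open ball of radius $\alpha r_v/4$ about $c_v$.
- The *shell* of $v$ is the closed ball of radius $2r_v$ about $c_v^-$, with the hole removed.

The outer ball of the next sibling of $v$ lies in the hole of $v$. Hence siblings have disjoint shells, and a point that hits a node hits all its earlier siblings.

*The potential.* Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Let $\chi_q(t)=\chi_0(2-2^q(2-t))$. Then $\chi_{q+1}=1$ near the support of $\chi_q$. For $q\ge1$, define the gates
$$G_{v,q}(x)=\chi_q\!\left(\frac{\|x-c_v^-\|}{r_v}\right)\chi_q\!\left(\frac{\alpha r_v}{2\|x-c_v\|}\right),$$
with value $0$ at $c_v$. Each gate is smooth and supported in the shell of $v$. Its second factor equals $1$ near every point that does not hit $v$.

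For an internal node $v$, put
$$G_v(y)=\prod_uG_{u,\,|v|+1-|u|}(y_{|u|}),\qquad p_v(x)=\sum_i\alpha r_{vi}\langle e_{vi},x-c^-_{vi}\rangle\,\chi_0\!\left(\frac{\|x-c^-_{vi}\|}{r_{vi}}\right).$$
The product runs over the nodes $u\neq o$ on the path from $o$ to $v$, including $v$. In particular $G_o=1$. Finally, let
$$U(y)=\tfrac12\|y\|^2-\sum_{v\text{ internal}}G_v(y)\,p_v(y_{|v|+1}).$$

The point $c_{v^*}$ lies in the hole of every child of $v$. All cutoffs in $p_v$ equal $1$ near it, so
$$\nabla p_v(c_{v^*})=\sum_i\alpha r_{vi}e_{vi}=c_{v^*}.\tag{9}$$

**Lemma 3.** *The potential has the following properties.*

- *(a) $\|\nabla^2U-I\|\le\eta$, and the minimizer of $U$ is $(c_{o^*},0,\dots,0)$.*
- *(b) If $y$ does not hit $v$, then $\nabla U(y)$ does not depend on the keys in the subtrees of the later siblings of $v$.*
- *(c) Fix $y$, a node $v$ of depth $j\ge1$, and all keys except $e_v$. The set of $e_v$ for which $y$ hits $v$ is small. If $v$ is internal and $y$ does not hit $v^*$, then outside this set $\psi[D\nabla U(y)]$ agrees with a $Ck^{-(k+1-j)/\nu}$-flat map.*

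*Proof.* (a) Let $v$ be internal, with $j=|v|$ and $r=\zeta r_v$. Geometric summation gives $|p_v|\le C\alpha r^2$ and $\|\nabla p_v\|\le C\alpha r$. The Hessians of the summands of $p_v$ are supported in disjoint shells, so $\|\nabla^2p_v\|\le C\alpha$. The constants here are absolute.

The derivatives of order $s\in\{1,2\}$ of a gate $G_{u,q}$ have norm at most $(C2^q/(\alpha r_u))^s$. For the gates in $G_v$ we have $r\le\zeta^qr_u$. If $\zeta/\alpha$ is small enough, these norms are therefore at most $(2^{-q}/r)^s$. The product rule gives, for every vector $\xi$,
$$\big|\xi^\top\nabla^2(G_vp_v)\,\xi\big|\le C\alpha\Big(\sum_{q=0}^j2^{-q}\|\xi_{j+1-q}\|\Big)^2\le2C\alpha\sum_{q=0}^j2^{-q}\|\xi_{j+1-q}\|^2.$$

Distinct nodes of equal depth have functions $G_v$ with disjoint supports, because their paths pass through distinct siblings. Summing over depths gives $\|\nabla^2U-I\|\le4C\alpha\le\eta$.

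Near $(c_{o^*},0,\dots,0)$, every $G_v$ with $v\ne o$ vanishes. By (9), the gradient of $U$ is zero at that point.

(b) Every term involving these keys contains a cutoff or a gate of a later sibling of $v$. That factor is supported in the hole of $v$.

(c) Put $x=(y_j-c_v^-)/(\alpha r_v)$. A hit means $\|x-e_v\|<1/2$, which implies $2\langle x,e_v\rangle>\|x\|^2+3/4\ge\|x\|$. These keys lie in a cap, so they form a small set.

For all other keys, the terms of the later siblings and their subtrees vanish near $y$, and the second factors of the gates of $v$ equal $1$. The key $e_v$ then enters only through its own summand in $G_up_u$, where $u$ is the parent of $v$. This summand is linear in $e_v$ and depends only on the first $j$ blocks. Thus
$$D\nabla U(y)=x_0+Me_v,$$
where $x_0$ and $M$ do not depend on $e_v$ and the range of $M$ lies in the first $j$ blocks. The derivative bounds in (a) give $\|M\|\le CD_jr_v$. If $M=0$, the state is constant and the claim holds.

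If $M\neq0$, then $y\in\operatorname{supp}G_u$ and $\|y_j-c_v^-\|\le r_v$. For a key that gives no hit, the nesting of the functions $\chi_q$ implies $G_v(y)=1$.

Let $y'$ be $y$ with block $j+1$ replaced by $c_{v^*}$. Every $G_{v'}$ with $v'\ne v$ and $|v'|\ge j$ vanishes near $y'$. For descendants of $v$, this holds because $c_{v^*}$ lies in the holes of all children of $v$. For other nodes, it holds because sibling shells are disjoint.

By (9), block $j+1$ of $\nabla U(y')$ is therefore zero. Strong convexity in that block gives
$$\|\nabla_{j+1}U(y)\|\ge\tfrac12\|y_{j+1}-c_{v^*}\|\ge\alpha\zeta^{2k}r_v/4.$$
Block $j+1$ of $x_0+Me$ does not depend on $e$. Hence $\|x_0+Me\|\ge\alpha\zeta^{2k}r_vD_{j+1}/4$ for every $e\in\mathcal K$. After rescaling, (5) applies with $\delta=C\zeta^{-2k}D_j/D_{j+1}=Ck^{-(k+1-j)/\nu}$. ∎

Put $n_k=\lfloor d/(50\log N)\rfloor$ and $n_j=k^{k-j}n_k$.

**Lemma 4.** *Let $v$ have depth $j\ge1$. Fix the keys outside the subtree of $v$, and draw the others uniformly. A hybrid algorithm querying $\psi[D\nabla U(y)]$ hits $v$ with one of its first $n_j$ query points with probability at most $1/16$.*

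*Proof.* We use downward induction on $j$.

Let $v$ be a leaf. A query at a classical point is a channel on a register of dimension at most $2N+2$. Comparing Choi matrices shows that $(2N+2)^2$ times the completely depolarizing channel dominates it in the completely positive order. With depolarizing channels in place of queries, the query points are independent of the key. By Lemma 3(c), the probability of a hit is therefore at most
$$(2N+2)^{2n_k}\,n_k\exp(-d/8)\le1/16.$$

Now let $v$ be internal. Let $T_i$ be the index of the first query point that hits the child $vi$, and put $T_0=1$. These indices are nondecreasing. Call child $i$ *fast* if $T_{i-1}<\infty$ and $T_i<T_{i-1}+n_{j+1}$.

Condition on all keys outside the subtree of $vi$, and on the classical record up to the choice of query point $T_{i-1}$. This determines which earlier children are fast. By Lemma 3(b), the queries answered so far did not depend on the keys in the subtree of $vi$. Those keys are thus still uniform and independent of the algorithm's memory. By induction, child $i$ is fast with conditional probability at most $1/16$.

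To hit $v^*$ within $n_j=kn_{j+1}$ queries, at least $k$ of the $2k$ children must be fast. This has probability at most
$$\binom{2k}{k}16^{-k}\le4^{-k}\le1/32.\tag{10}$$

It remains to bound the probability of hitting $v$ without hitting $v^*$. Fix all keys except $e_v$. Halt the algorithm after $n_j$ points, or as soon as it chooses a point that hits $v^*$. This test does not involve $e_v$. Output the union of the small sets that Lemma 3(c) assigns to the chosen points.

Since $n_j\le dk^{k-j}\le\exp(d/100)$, this union has measure at most $\exp(-d/10)$. For large $k$, the flatness parameter $\delta$ in Lemma 3(c) satisfies $n_j\le c_0d/\delta^\nu$. By Lemma 2, the union contains $e_v$ with probability at most $1/32$. Adding (10) proves the lemma. ∎

The argument for (10) also applies at the root. It shows that $o^*$ is hit within $k_0n_1$ queries with probability at most $4^{-k_0}\le1/32$.

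*The VB instance.* For $\sigma>0$, let
$$F=F_0=\sigma^{-2}D^{\pm2},\qquad V(\theta)=\sigma^{-2}U(D^{\pm1}\theta),\qquad R=1/\sigma.$$
Take the upper sign for Euclidean gradient states and the lower sign for natural gradient states. Assumptions (A1) and (A2) hold by Lemma 3(a) and the choice of $k$.

Put $y=D^{\pm1}\lambda$ and $U_\sigma(y)=\mathbb E\,U(y+\sigma Z)$. In both cases the queried state is $\psi[D\nabla U_\sigma(y)]$. We have $\|\nabla U_\sigma-\nabla U\|\le2\sigma\sqrt N$, so the two minimizers are within $4\sigma\sqrt N$ of each other. Take $\sigma$ small. Then (A3) holds, because $\|c_{o^*}\|\le1/2$. Every successful output hits $o^*$, because $\epsilon\le\alpha r_{o^*}/4$.

At points that do not hit $o^*$, strong convexity gives $\|D\nabla U\|\ge\alpha r_{o^*}/4\ge\epsilon$. There the states for $U_\sigma$ and $U$ differ by $O(\sigma\sqrt{N\kappa}/\epsilon)$. Choose $\sigma$ to be a sufficiently small inverse polynomial in $N\kappa/\epsilon$. Stopping both experiments at the first hit shows that the probability of hitting $o^*$ within $k_0n_1$ queries changes by at most $1/32$.

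Count the output as one more query point. An algorithm with fewer than $k_0n_1$ queries then succeeds with probability at most $1/16$ on average over the keys. By (8),
$$k_0n_1=k_0\,k^{k-1}\Big\lfloor\frac d{50\log N}\Big\rfloor\ge\frac{N\log(1/\epsilon)}{\log N}\,L^{\sqrt{\nu/2}-o(1)}.$$
This proves part 2. ∎

## References

1. S. Amari, Natural gradient works efficiently in learning, Neural Comput. 10, 251 (1998).
2. A. Lopatnikova and M.-N. Tran, Quantum speedup of natural gradient for variational Bayes, arXiv:2106.05807.
3. A. Harrow, A. Hassidim, and S. Lloyd, Quantum algorithm for linear systems of equations, Phys. Rev. Lett. 103, 150502 (2009).
4. M. Guţă, J. Kahn, R. Kueng, and J. Tropp, Fast state tomography with optimal error bounds, J. Phys. A 53, 204001 (2020).
5. J. van Apeldoorn, A. Cornelissen, A. Gilyén, and G. Nannicini, Quantum tomography using state-preparation unitaries, arXiv:2207.08800.
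6. J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan, Big-Step-Little-Step: Efficient gradient methods for objectives with multiple scales, arXiv:2111.03137.
7. A. Harkness, M. Mohammadisiahroudi, B. Augustino, G. Nannicini, and T. Terlaky, An analysis of iterative refinement for quantum linear system solvers, arXiv:2609.10250.
8. V. Ong, D. Nott, and M. Smith, Gaussian variational approximation with a factor covariance structure, J. Comput. Graph. Stat. 27, 465 (2018).
9. I. Kerenidis and A. Prakash, A quantum interior point method for LPs and SDPs, arXiv:1808.09266.
10. A. Dalzell *et al.*, End-to-end resource analysis for quantum interior point methods and portfolio optimization, arXiv:2211.12489.
11. L. Binkowski, Practical lower bounds for hybrid quantum interior point methods in linear programming, arXiv:2604.24362.
12. B. van Straaten and B. Koczor, Measurement cost of metric-aware variational quantum algorithms, arXiv:2005.05172.
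13. A. Harrow and J. Napp, Low-depth gradient measurements can improve convergence in variational hybrid quantum-classical algorithms, arXiv:1901.05374.
14. T. Scharnhorst, J. Spilecki, and J. Wright, Optimal lower bounds for quantum state tomography, arXiv:2510.07699.
15. B. Augustino *et al.*, Near-optimal quantum lower bounds for convex optimization via Fourier rank, arXiv:2609.09035.
16. A. Childs, Quantum lower bounds for convex optimization and real matrix-vector query problems, arXiv:2609.05679.
17. A. Vasin and A. Gasnikov, Applying potential theory to lower bounds for gradient methods with a relative error oracle, arXiv:2611.38643.
18. A. Ambainis, Quantum lower bounds by quantum arguments, J. Comput. Syst. Sci. 64, 750 (2002).
19. P. Høyer, T. Lee, and R. Špalek, Negative weights make adversaries stronger, Proc. STOC (2007).
20. R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).
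21. A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, 1983).
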